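# On recursive estimators for adaptively sampled random fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study recursive kernel estimators for a stationary random field on $\mathbb Z^d$ when each sampling site is chosen from the earlier observations. For a function of i.i.d. innovations, let $q(L)\downarrow0$ bound the probability that the field changes in a box of radius $L$ when the innovations outside the doubled box are resampled. We couple the observations of any adaptive design with an i.i.d. sample. We bound the frequency of mismatches at well-spaced sites, uniformly in the design and the sample size. If $\sum_L L^{d-1}q(L)<\infty$, the recursive density estimator is $\mathbb L^1$-consistent along every design whose spacing tends to infinity. Asymptotic normality follows under the usual regularity conditions if the spacing grows fast enough. For every rate $q$ with a divergent series, consistency can fail. No rate of strong mixing or absolute regularity is sufficient. For finitary fields, consistency holds when the coding radius has a moment of order greater than $3d/2$, and this exponent is optimal for $d\leqslant4$.

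**MSC2020 subject classifications:** 60G60, 62G07, 62G20, 62L05.

**Keywords and phrases:** Recursive estimator, adaptive sampling, random fields, coupling, absolute regularity, physical dependence measure, finitary coding.

**Contents:** 1. Introduction. 2. Main results. 3. Preliminary lemmas. 4. Proofs of the main results. 5. Appendix.

## 1. Introduction

When data arrive one at a time, it is convenient to estimate their density by a statistic that can be updated at each arrival. Let $(X_k)_{k\in\mathbb Z^d}$ be a stationary $\mathbb R^N$-valued random field with marginal law $\mu$ and density $f$, observed successively at sites $s_1,s_2,\dots$. The estimator of Hall and Patil [16], which contains that of Wolverton and Wagner [23], is

$$f_n(x)=\frac1{W_n}\sum_{t=1}^n\frac{w_t}{h_t^N}K\Big(\frac{x-X_{s_t}}{h_t}\Big),\qquad W_n=\sum_{t=1}^nw_t, \tag{1.1}$$

where $K$ is a kernel, the $w_t$ are weights and the $h_t$ are bandwidths. For time series, see [1] and [18]. El Machkouri and Reding [14] proved a central limit theorem for (1.1) and its regression analogue. It holds along an arbitrary deterministic sequence of distinct sites, both for strongly mixing fields and for functions of i.i.d. innovations. Kernel estimation at random sites independent of the field is treated, for example, in [17].

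A running estimate is often used to decide where to measure next. The sites then depend on the field, and these results do not apply. Such selection is known to cause bias. Thompson [21] corrects it for a particular design on a finite population, Diggle, Menezes and Su [12] model the sites jointly with the field, and Zidek, Shaddick and Taylor [25] estimate the selection probabilities. The setting closest to ours is that of Chipeta et al. [10], who choose sites sequentially subject to a minimum distance and base inference on a parametric likelihood.

We ask whether distance alone protects a nonparametric estimator against every selection rule. For deterministic sampling times, Berbee's coupling [4] shows that widely spaced observations of an absolutely regular sequence are nearly independent. We know of no counterpart for data-driven sites. The difficulty is that a design can search an infinite lattice for the rare regions where dependence has a long range, and then spend most of its observations there.

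The two kinds of dependence considered in [14] turn out to behave differently. For functions of i.i.d. innovations, there is an exact summability criterion on a coupling rate (Theorems 1–3). For mixing fields, no rate suffices (Theorem 4). For finitary fields with $d\leqslant4$, the critical moment of the coding radius is $3d/2$ (Theorem 5).

We now give the definitions. We write $|\cdot|$ for the maximum norm on $\mathbb Z^d$, $B(k,r)$ for its closed balls, and $\|\nu-\mu\|=\sup_A|\nu(A)-\mu(A)|$. An *adaptive design* is a sequence $(s_t)_{t\geqslant1}$ in which $s_t$ is a measurable function of $(U,X_{s_1},\dots,X_{s_{t-1}})$, where $U$ is an independent auxiliary variable. Its *gaps* are $g_1=\infty$ and $g_t=\min_{l<t}|s_t-s_l|$. The design is *$m$-spaced* if $g_t\geqslant m$ for all $t$. It is *sparse* if $g_t\geqslant m_t$ for a deterministic sequence $m_t\to\infty$.

For $I,J\subset\mathbb Z^d$, the absolute regularity coefficient $\beta(I,J)$ is the total variation distance between the law of $((X_k)_{k\in I},(X_k)_{k\in J})$ and the product of its two marginals. It dominates Rosenblatt's coefficient [20]. In particular, the coefficient $\alpha_{1,\infty}(g)$ of [14] is at most $\beta(\{0\},\{k:|k|\geqslant g\})$.

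A *Bernoulli field* has the form

$$X_k=G(\varepsilon_{k-u};u\in\mathbb Z^d), \tag{1.2}$$

where $G$ is measurable and the innovations $\varepsilon_u$ are i.i.d. in a standard Borel space. The physical dependence measure $\delta_{k,2}$ of [15] and [24] is the $\mathbb L^2$ norm of the change in $X_k$ when $\varepsilon_0$ is resampled.

This measure alone cannot control adaptive designs. Take $X_k=\sum_{i\geqslant0}2^{-i-1}\varepsilon_{k+i}$ with fair bits $\varepsilon_i$, as in [2]. Then $\delta_{k,2}$ decays geometrically, but $X_0$ determines every later value, so a sparse design can select only values above $1/2$. We therefore measure changes in the discrete metric. Let $X^{*L}$ be obtained from (1.2) by resampling all innovations outside $B(0,2L)$, and put

$$\kappa(L)=\mathbb P\big(X_k\neq X_k^{*L}\text{ for some }k\in B(0,L)\big).$$

Proposition 1 bounds $\kappa$ in terms of $\delta_{k,2}$ when there is measurement noise.

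## 2. Main results

We use the following assumptions.

**(H1)** $K$ is a bounded probability density on $\mathbb R^N$. The sequences $(w_t)$ and $(h_t)$ are positive and nonincreasing, $(w_th_t^{-N})$ is nondecreasing, $h_t\to0$ and $th_t^N\to\infty$.

**(H2)** The field has the form (1.2), and $\kappa(L)\leqslant q(L)$ for all integers $L\geqslant1$, where $q:[0,\infty[\to[0,1]$ is nonincreasing and tends to zero.

Assumption (H1) is in force throughout. It implies $W_n\geqslant nw_n\to\infty$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$. Define

$$\Theta(m)=\sum_{i\geqslant1}q(m\,i^{1/d}).$$

By comparison with an integral, $\Theta(m)$ is finite if and only if

$$\sum_{L\geqslant1}L^{d-1}q(L)<\infty, \tag{2.1}$$

and in that case $\Theta(m)=o(m^{-d})$. Our main result is a coupling.

**Theorem 1.** *Assume (H2). For every adaptive design there is, on an extension of the probability space, an i.i.d. sequence $(\tilde X_t)$ with law $\mu$ such that, for all $n\geqslant1$ and $m\geqslant5$,*

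$$\mathbb E\,\#\{t\leqslant n:\ g_t\geqslant m,\ X_{s_t}\neq\tilde X_t\}\leqslant C\,n\,\Theta(m/10).$$

The theorem needs no density and places no restriction on the design. Steps with a small gap are not counted, but the design may freely use what it learns from them.

Suppose that a real response $Y_k$ is observed with $X_k$, and let $\Phi$ be bounded and measurable. We write $f_{n,\Phi}$ for (1.1) with its $t$-th term multiplied by $\Phi(Y_{s_t})$. When Theorem 1 is applied to the pairs $(X_k,Y_k)$, we write $\tilde f_{n,\Phi}$ for the same statistic computed from the i.i.d. pairs.

**Theorem 2.** *Assume (H2) and (2.1), and let $X_0$ have density $f$.*

*(i) Along every $m$-spaced design with $m\geqslant5$,*
$$\limsup_n\mathbb E\|f_n-f\|_1\leqslant C\Theta(m/10).$$
*Along every sparse design, $\mathbb E\|f_n-f\|_1\to0$.*

*(ii) Let (H2) hold for the pairs $(X_k,Y_k)$. Suppose $g_t\geqslant m_t\geqslant5$, where $(m_t)$ is deterministic and nondecreasing and $\sum_{t\leqslant n}\Theta(m_t/10)=o(\sqrt{nh_n^N})$. Then*

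$$\sqrt{nh_n^N}\ \mathbb E\sup_x|f_{n,\Phi}(x)-\tilde f_{n,\Phi}(x)|\to0. \tag{2.2}$$

*Suppose also that $f$ is bounded, that $v(u)=\mathbb E[\Phi(Y_0)^2|X_0=u]f(u)$ is continuous at $x$, and that $W_n/(nw_n)$ and $h_n^N(nw_n^2)^{-1}\sum_{t\leqslant n}w_t^2h_t^{-N}$ have finite limits $\beta_1$ and $\beta_2$. Then*

$$\sqrt{nh_n^N}\big(f_{n,\Phi}(x)-\mathbb E\tilde f_{n,\Phi}(x)\big)\xrightarrow[n\to\infty]{\text{Law}}\mathcal N\Big(0,\ \beta_2\beta_1^{-2}v(x)\int K^2\Big).$$

The centering and the variance are those of [14], so neither depends on the selection rule. If $q$ decays exponentially, one may take $m_t$ to be a large multiple of $\log(1+t)$.

The next proposition gives a class of examples.

**Proposition 1.** *Let $X_k=Z_k+\zeta_k$, where $Z$ is a square-integrable Bernoulli field with coefficients $\delta_{k,2}$, and the $\zeta_k$ are i.i.d. and independent of $Z$. Suppose that $\zeta_0$ has a density $\varphi$ with $\|\varphi(\cdot-z)-\varphi\|_1\leqslant A\|z\|$ for all $z$. Then $X$ has the law of a Bernoulli field with*

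$$\kappa(L)\leqslant A(2L+1)^d\Big(\sum_{|k|>L}\delta_{k,2}^2\Big)^{1/2}.$$

In particular, (H2) and (2.1) hold for such a field if $\delta_{k,2}=O(|k|^{-a})$ with $a>5d/2$.

We turn to lower bounds, which we state for $N=1$. We call $f_n$ *inconsistent* if $\|f_n-f\|_1$ does not tend to zero in probability.

**Theorem 3.** *For every $q$ as in (H2), there is a field satisfying (H2), with uniform marginal law on $[0,1]$ and bivariate densities bounded by $2$, which has the following properties.*

*(i) For every integer $m\geqslant1$, some $m$-spaced design satisfies*
$$\liminf_n\|f_n-f\|_1\geqslant c\min\{1,\Theta(8m)\}\quad\text{almost surely.}$$

*(ii) If (2.1) fails, then $f_n$ is inconsistent along some sparse design.*

Thus (2.1) is necessary and sufficient for consistency over all fields with a density satisfying (H2) and all sparse designs. Moreover, $\Theta$ gives the worst asymptotic error at a fixed spacing, up to constants in its value and its argument. The design in Theorem 3 is a simple form of cluster sampling [21]: it keeps measuring around a site as long as the values are high.

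There is no such criterion in terms of mixing rates.

**Theorem 4.** *Let $\chi:\{1,2,\dots\}\to\,]0,1]$ be nonincreasing. There is a stationary sequence $(X_k)_{k\in\mathbb Z}$ of pairwise independent uniform variables such that*

$$\beta\big(I,\{k:\operatorname{dist}(k,I)\geqslant g\}\big)\leqslant\chi(g)$$

*for every finite or infinite interval $I$ and every $g\geqslant1$, and such that $f_n$ is inconsistent along some sparse design with $s_1<s_2<\cdots$.*

Placing independent copies on parallel lines gives a counterexample on every $\mathbb Z^d$ with $\alpha_{1,\infty}\leqslant\chi$. Along any deterministic sequence of distinct sites, $f_n(x)$ has exactly the i.i.d. mean and variance for this field.

Finally, a Bernoulli field is *finitary with coding radius $R$* if $R$ is an almost surely finite integer and, for every $r$, the event $\{R\leqslant r\}$ and the variable $X_0\mathbb 1_{R\leqslant r}$ depend only on the innovations in $B(0,r)$. Many Markov fields are finitary [5]; see [8] and [9] for limit theorems and concentration inequalities. Since $\kappa(L)\leqslant3^d\,\mathbb E[R^d\mathbb 1_{R>L}]$, Theorem 2 applies when $\mathbb E R^{2d}<\infty$. A smaller moment is enough.

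**Theorem 5.** *(i) If the field is finitary and $\mathbb E[R^{3d/2}\log(2+R)]<\infty$, the bound of Theorem 1 can be replaced by $n\cdot o(m^{-d})$ as $m\to\infty$, uniformly in $n$ and the design. If moreover $X_0$ has density $f$, then $\mathbb E\|f_n-f\|_1\to0$ along every sparse design.*

*(ii) If $d\leqslant4$, there is a finitary field with uniform marginal law and $\mathbb ER^a<\infty$ for all $0<a<3d/2$, for which $f_n$ is inconsistent along some sparse design.*

The exponent has two parts. A site with coding radius $L$ can disclose about $L^d$ innovations. An adaptive search can also find such sites about $L^{d/2}$ times more often than their density suggests. We do not know the critical exponent for $d\geqslant5$.

## 3. Preliminary lemmas

Let $\mathcal F_t=\sigma(U,X_{s_1},\dots,X_{s_t})$ and let $\nu_t$ be the conditional law of $X_{s_t}$ given $\mathcal F_{t-1}$. Put

$$\Delta_n(m)=\sum_{t\leqslant n}\mathbb E\big[\mathbb 1_{g_t\geqslant m}\|\nu_t-\mu\|\big].$$

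The first lemma is the usual sequential maximal coupling, as in [4]. It makes the left side of the inequality in Theorem 1 equal to $\Delta_n(m)$.

**Lemma 1.** *There is an i.i.d. sequence $(\tilde X_t)$ with law $\mu$ such that $\mathbb P(\tilde X_t\neq X_{s_t}|\mathcal F_{t-1})=\|\nu_t-\mu\|$.*

*Proof of Lemma 1.* Add independent uniform variables $U_1,U_2,\dots$. Maximal couplings can be chosen measurably in their marginals. Hence there is an $\mathcal F_t\vee\sigma(U_t)$-measurable $\tilde X_t$ such that, given $\mathcal F_{t-1}$, the pair $(X_{s_t},\tilde X_t)$ is a maximal coupling of $\nu_t$ and $\mu$. Conditioning also on $U_1,\dots,U_{t-1}$ leaves this law unchanged and fixes $\tilde X_1,\dots,\tilde X_{t-1}$. □

Since $(w_t)$ is nonincreasing and $W_n\to\infty$, summation by parts gives, for every bounded sequence $(a_t)$,

$$\limsup_n W_n^{-1}\sum_{t\leqslant n}w_ta_t\leqslant\limsup_n n^{-1}\sum_{t\leqslant n}a_t. \tag{3.1}$$

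All our counterexamples repeat a finite experiment. An *$m$-spaced trial* is an $m$-spaced design without auxiliary randomness, run up to a stopping time $T\geqslant1$, whose sites lie in a fixed finite set. Its *yield* is

$$y=\mathbb E\,\#\{t\leqslant T:X_{s_t}>1/2\}\big/\,\mathbb ET.$$

**Lemma 2.** *Let $X$ be a Bernoulli field with uniform marginal law on $[0,1]$.*

*(i) If an $m$-spaced trial has yield $y$, then some $m$-spaced design satisfies $\liminf_n\|f_n-f\|_1\geqslant2y-1$ almost surely.*

*(ii) Let $y>1/2$. If for every $m$ there is an $m$-spaced trial with yield at least $y$, then $f_n$ is inconsistent along some sparse design.*

*If $d=1$ and the trials move from left to right, so do these designs.*

*Proof of Lemma 2.* Repeat the trial translated by $(ir,0,\dots,0)$ for $i=1,2,\dots$, with $r$ large enough to preserve the spacing. By the ergodic theorem, the empirical law of the observations almost surely converges weakly to
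$$\nu=\mathbb E\Big[\sum_{t\leqslant T}\delta_{X_{s_t}}\Big]\Big/\mathbb ET.$$
This law is absolutely continuous, because the trial has finitely many possible sites.

Apply (3.1) to bounded uniformly continuous test functions and use $h_t\to0$. This shows that $f_n(x)dx$ also converges weakly to $\nu$. Hence $\int_{1/2}^\infty f_n\to y$ almost surely, which gives (i). The limit does not depend on finitely many initial observations.

For (ii), suppose that the first $n_{k-1}$ steps have been defined and lie in a fixed finite set. Continue with the above design for $m=k$, started sufficiently far to the right. Choose a deterministic $n_k>n_{k-1}$ such that $\mathbb P(\int_{1/2}^\infty f_{n_k}<y-1/k)\leqslant1/k$, and switch again after step $n_k$. The resulting design is sparse, and $f_n$ is inconsistent along it. □

An *exploration* reads the innovations at finitely many distinct sites, one at a time. Each site, and the decision to stop, is a function of the values already read and of an independent auxiliary variable. Given what has been read, the unread innovations remain i.i.d.

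The next lemma limits how fast an exploration can find a rare pattern. Its square-root factor, and the device of running several translates on common data, parallel lower bounds for discrete logarithm problems [11, 13].

**Lemma 3.** *Let $H$ be an event of probability $p>0$ that depends only on the innovations in $B(0,L)$, where $L\geqslant1$ is an integer. Let $H_k$ be its translate to $k$. If $\mathcal R$ is the set read by an exploration, then*

$$\mathbb E\,\#\{k\in\mathcal R:H_k\text{ occurs}\}\leqslant CL^{d/2}p\log(e/p)\,\mathbb E|\mathcal R|.$$

*Proof of Lemma 3.* Tile $\mathbb Z^d$ by cubes $Q$ of side $L$, and let $Q^+$ be the $L$-neighbourhood of $Q$. Each site lies in $3^d$ of these neighbourhoods. It therefore suffices to bound the contribution of a single cube $Q$ by $Cbvp\log(e/p)$, where $b=\lceil L^{d/2}\rceil$ and $v=\mathbb E|\mathcal R\cap Q^+|$.

Regard the innovations outside $Q^+$ as part of the auxiliary variable. This gives an exploration $\mathcal A$ of $Q^+$, which we halt after $b$ reads. Call it *long* if it makes $b$ reads, an event of probability at most $v/b$. If $k\in\mathcal R\cap Q$, then $\mathcal A$ is long or reads $k$.

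Let $\mathcal A_k$ be $\mathcal A$ translated by $-k$, with an auxiliary variable independent of the whole field $\varepsilon$. Say that it *succeeds* if it is long or reads $0$. Since $H_k$ depends only on $Q^+$, stationarity bounds the contribution of $Q$ by $\mathbb E[\Psi\mathbb 1_H]$, where

$$\Psi=\sum_{k\in Q}\mathbb P(\mathcal A_k\text{ succeeds}\mid\varepsilon).$$

Run $\mathcal A_{k_1},\dots,\mathcal A_{k_r}$ on $\varepsilon$ with independent auxiliary variables, and condition on these runs. They read a set $S$ with $|S|\leqslant rb$. Resampling the innovations in $S$ produces an i.i.d. field independent of the runs. A further run of $\mathcal A_k$ is the same on the two fields until it reaches $S$. Its conditional probability of success is thus at most

$$\frac vb+\sum_{u\in S\cup\{0\}}\mathbb P(\mathcal A\text{ reads }u+k).$$

The sum over $k\in Q$ is at most $L^dv/b+(rb+1)v\leqslant(r+2)bv$. Now $\mathbb E\Psi^r$ is the sum over $k_1,\dots,k_r$ of the probability that all $r$ runs succeed. By induction,
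$$\mathbb E\Psi^r\leqslant(r+1)!\,(bv)^r\leqslant(2rbv)^r.$$
Hölder's inequality with $r=\lceil\log(e/p)\rceil$ gives $\mathbb E[\Psi\mathbb 1_H]\leqslant2e\,rbvp$. □

The last lemma provides a search that nearly attains this bound. It rests on the coalescence of walks behind Pollard's kangaroo method [19], which was adapted to shifts of random data in [6] and [13]. We need in addition a pattern that can be tested one scale at a time. We generate the walks from stacks, as in [22].

Let $d\leqslant4$, let $m$ be a large integer and put $V=2^m$. Define a jump law and radii $r_t$ as follows.

- If $d=1$, jumps are uniform on $\{D+1,\dots,2D\}$ with $D=m^3V$, and $r_t=4Dt$.
- If $2\leqslant d\leqslant4$, jumps are uniform on $B(0,D)$ with $D=\lceil m^3V^{2/d-1/2}\rceil$, and $r_t=\lceil Dm\sqrt t\rceil$.

In both cases,

$$V^{2/d}\leqslant r_V\leqslant Cm^4V^{2/d}. \tag{3.2}$$

Each site carries an independent infinite stack of i.i.d. jumps. The walk $\gamma^z$ starts at $z$ and, on its $i$-th visit to a site, uses the $i$-th jump of the stack there. Each $\gamma^z$ is an ordinary random walk.

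Let $\mathcal T$ be the set of powers of two in $[m^3,V]$. For $t\in\mathcal T$, let $\Psi_t(s)$ count the sites $z$ for which $\gamma^z$ reaches $s$ within $2t$ steps while staying in $B(s,r_t)$. This count depends only on the stacks in that ball. Call $s$ *$t$-deep* if $\Psi_t(s)\geqslant t^2/(8m^3)$, and *deep* if it is $t$-deep for all $t\in\mathcal T$. By translation invariance $\mathbb E\Psi_t(s)\leqslant2t+1$, so

$$\mathbb P(s\text{ is }t\text{-deep})\leqslant24m^3/t. \tag{3.3}$$

**Lemma 4.** *For all large $m$, with probability at least $1/2$, the walk $\gamma^0$ visits at least $V/2$ distinct deep sites in its first $2V$ steps.*

The proof is given in section 5.

## 4. Proofs of the main results

*Proof of Theorem 1.* Put $\ell=\lfloor m/5\rfloor\geqslant m/10$ and $\ell_j=2^j\ell$. We show that $\Delta_n(m)\leqslant Cn\Theta(\ell)$. Since $\Delta_n(m)\leqslant n$, we may assume that $\Theta(\ell)$ is smaller than a constant depending on $d$. Grouping the terms of $\Theta$ gives

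$$\sum_{j\geqslant0}2^{jd}q(\ell_j)\leqslant2\Theta(\ell). \tag{4.1}$$

**First part: local approximations.** A *box of level $j$* is a set $Q=z+\{0,\dots,\ell_j-1\}^d$ with corner $z\in\ell_j\mathbb Z^d$. Put $Q^+=B(z,2\ell_j)$. Two boxes $Q_1,Q_2$ *interact* if $Q_1^+\cap Q_2^+\neq\emptyset$.

By (H2) and Fubini's theorem, we can replace the innovations outside $Q^+$ by suitable constants so that the field on $Q$ changes with probability at most $q(\ell_j)$. Doing this separately for each box of level $j$ defines a field $X^j$. Its restriction to $Q$ depends only on the innovations in $Q^+$. By the Borel–Cantelli lemma, almost surely, each site $k$ satisfies $X^j_k=X_k$ for all large $j$.

A box $Q$ of level $j\geqslant1$ is *bad* if $X^j$ and $X^{j-1}$ differ somewhere in $Q$. Its $2^d$ sub-boxes $Q_1$ of level $j-1$ satisfy $Q_1^+\subset Q^+$. So badness depends only on the innovations in $Q^+$, and it has probability at most $p_j=2^{d+1}q(\ell_{j-1})$.

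Choose sets $A_t$, depending measurably on $(U,X_{s_1},\dots,X_{s_{t-1}})$, with $\|\nu_t-\mu\|=\nu_t(A_t)-\mu(A_t)$. Then $\Delta_n(m)=\mathbb ES(X)$, where

$$S(X)=\sum_{t\leqslant n}\mathbb 1_{g_t\geqslant m}\big(\mathbb 1_{A_t}(X_{s_t})-\mu(A_t)\big).$$

The rules defining $s_t$ and $A_t$ can be run on any field. Almost surely $S(X^J)=S(X)$ for large $J$, and $|S|\leqslant n$. It therefore suffices to bound $\mathbb ES(X^J)$ uniformly in $J$. From now on the design runs for $n$ steps on $X^J$, and all levels are at most $J$.

**Second part: resampling one box.** A box $Q$ of level $j$ is called

- *visited* if it contains one of $s_1,\dots,s_n$;
- *approached* if it interacts with a visited box of level $j$;
- *shadowed* if it interacts with a visited bad box of level greater than $j$;
- *primary* if it is visited, bad and not shadowed.

Let $\tau_Q$ be the first $t\leqslant n$ such that the level-$j$ box containing $s_t$ interacts with $Q$, with $\tau_Q=\infty$ if there is none. Obtain $\varepsilon'$ from $\varepsilon$ by resampling the innovations in $Q^+$, and run the design on both configurations with the same $U$. We claim:

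(∗) *If $Q$ is shadowed in neither run, then $\tau_Q$ and the observations before $\tau_Q$ are the same in both runs.*

Consider the first step at which the observations differ. Its site $s$ is common to both runs. Suppose that the level-$j$ box containing $s$ does not interact with $Q$. Then $X_s^j(\varepsilon)=X_s^j(\varepsilon')$, so there is a least $i\in\,]j,J]$ with $X_s^i(\varepsilon)\neq X_s^i(\varepsilon')$. The level-$i$ box containing $s$ must interact with $Q$. It is visited in both runs. It is bad in at least one of them, because the two values of $X_s^{i-1}$ agree. So $Q$ is shadowed in that run, and (∗) follows.

If $Q$ is primary for $\varepsilon$, then by (∗) it is approached or shadowed for $\varepsilon'$. Its badness for $\varepsilon$ is independent of $(\varepsilon',U)$. Hence

$$\mathbb P(Q\text{ primary})\leqslant p_j\big(\mathbb P(Q\text{ approached})+\mathbb P(Q\text{ shadowed})\big). \tag{4.2}$$

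**Third part: counting shadowed boxes.** Let $b_j$ and $e_j$ be the expected numbers of primary and of shadowed boxes of level $j$. Put $\Sigma=\sum_{j=1}^J2^{jd}b_j$, which is finite since $b_j\leqslant n$.

Start from a shadowed box of level $j$, pass to a box that shadows it, and repeat. The levels increase strictly, so we end at a primary box of some level $i>j$. The first and last corners are at distance at most $4\sum_{l\leqslant i}\ell_l\leqslant8\ell_i$. Each primary box of level $i$ thus accounts for at most $17^d2^{(i-j)d}$ shadowed boxes of level $j$, and

$$e_j\leqslant17^d2^{-jd}\,\Sigma. \tag{4.3}$$

At most $9^dn$ boxes of any one level are approached. Summing (4.2) over boxes and using (4.1) and (4.3), we obtain

$$\Sigma\leqslant9^dn\sum_{j\geqslant1}2^{jd}p_j+17^d\,\Sigma\sum_{j\geqslant1}p_j\leqslant C\Theta(\ell)(n+\Sigma).$$

Since $\Theta(\ell)$ is small, $\Sigma\leqslant Cn\Theta(\ell)$. By (4.3), $e_0\leqslant Cn\Theta(\ell)$.

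**Fourth part: the smallest boxes.** Let $Q$ have level $0$, and let $S_Q$ be the part of $S(X^J)$ coming from sites in $Q$. Sites in interacting boxes of level $0$ are at distance less than $5\ell\leqslant m$. So only the step $\tau=\tau_Q$ can contribute to $S_Q$, and it does so on the event
$$E_Q=\{\tau\leqslant n,\ s_\tau\in Q,\ g_\tau\geqslant m\}.$$
Use primes for the run on $\varepsilon'$, and set

$$\hat S_Q=\mathbb 1_{E_Q'}\Big(\mathbb 1_{A'_{\tau'}}\big(X^0_{s'_{\tau'}}(\varepsilon)\big)-\mu(A'_{\tau'})\Big).$$

The restriction of $X^0(\varepsilon)$ to $Q$ is independent of the primed run, and each of its marginal laws is within $q(\ell)$ of $\mu$. Therefore $\mathbb E\hat S_Q\leqslant q(\ell)\mathbb P(E_Q)$.

If $Q$ is not shadowed, then $X^J=X^0$ at every visited site of $Q$. Together with (∗), this shows that $S_Q=\hat S_Q$ unless $Q$ is shadowed in one of the two runs. Both variables are bounded by $1$ in absolute value, so

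$$\mathbb ES_Q\leqslant q(\ell)\mathbb P(E_Q)+4\,\mathbb P(Q\text{ shadowed}).$$

Summing over $Q$ gives $\mathbb ES(X^J)\leqslant nq(\ell)+4e_0\leqslant Cn\Theta(\ell)$. □

*Proof of Theorem 2.* Put $a_t=\mathbb P(X_{s_t}\neq\tilde X_t)$, and let $\tilde f_n$ be (1.1) computed from $(\tilde X_t)$. By (H1),

$$w_th_t^{-N}/W_n\leqslant(nh_n^N)^{-1}\qquad\text{for }t\leqslant n. \tag{4.4}$$

The mean $\bar f_n=\mathbb E\tilde f_n$ is a weighted average of convolutions of $f$ with an approximate identity, so $\|\bar f_n-f\|_1\to0$. By (4.4) and independence,

$$\mathbb E|\tilde f_n-\bar f_n|\leqslant\min\Big\{2\bar f_n,\ \big(\|K\|_\infty\bar f_n/(nh_n^N)\big)^{1/2}\Big\}.$$

Integrating the second bound over a large ball and the first outside it gives $\mathbb E\|\tilde f_n-f\|_1\to0$. Also, $\mathbb E\|f_n-\tilde f_n\|_1\leqslant2W_n^{-1}\sum_{t\leqslant n}w_ta_t$. If $g_t\geqslant m$ from some deterministic time on, Theorem 1 and (3.1) bound the upper limit of this quantity by $C\Theta(m/10)$. This proves (i).

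For (ii), define $a_t$ from the pairs. For every $k\geqslant0$, Theorem 1 gives

$$\sum_{2^k\leqslant t<2^{k+1}}a_t\leqslant C2^{k}\,\Theta(m_{2^k}/10)\leqslant C\sum_{2^{k-1}<t\leqslant2^k}\Theta(m_t/10).$$

Hence $\sum_{t\leqslant n}a_t=o(\sqrt{nh_n^N})$. By (4.4), each mismatch changes the estimator by at most $2\|\Phi\|_\infty\|K\|_\infty/(nh_n^N)$ at every point. This proves (2.2).

By dominated convergence,
$$h_t^{-N}\operatorname{Var}\big[\Phi(Y_0)K((x-X_0)/h_t)\big]\to v(x)\int K^2.$$
Toeplitz's lemma then gives the stated limit for $nh_n^N\operatorname{Var}\tilde f_{n,\Phi}(x)$. By (4.4), the independent summands of $\sqrt{nh_n^N}\tilde f_{n,\Phi}(x)$ are uniformly $O((nh_n^N)^{-1/2})$. Lindeberg's theorem and (2.2) give the normal limit. □

*Proof of Theorem 3.* Let $a=5^{-d}/2$. For each $u\in\mathbb Z^d$ and $j\geqslant0$, independently, place a *grain* $B(u,2^j)$ with probability $a2^{-jd}(q(2^j)-q(2^{j+1}))$. Also place a grain $\{u\}$ of radius $0$ at every site. For $L\geqslant1$, the expected number of grains of radius at least $L$ that meet $B(0,L)$ is at most

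$$5^da\sum_{2^j\geqslant L}\big(q(2^j)-q(2^{j+1})\big)\leqslant q(L)/2. \tag{4.5}$$

In particular, each site lies in finitely many grains.

Give every grain an independent fair colour in $\{0,1\}$ and an independent uniform label. Let $\xi_k$ be the colour of the largest grain containing $k$, with ties broken by the labels. Put $X_k=(\xi_k+U_k)/2$, where the $U_k$ are independent uniform variables. This is a Bernoulli field with uniform marginal law and bivariate densities at most $2$. A grain centred outside $B(0,2L)$ meets $B(0,L)$ only if its radius exceeds $L$. Applying (4.5) to the original and the resampled configurations gives $\kappa(L)\leqslant q(L)$.

Let $M_L$ be the event that exactly one grain of radius at least $2L$ meets $B(0,L)$, and that this grain contains $B(0,L)$. When $2^j\geqslant2L$, at least $2^{jd}$ balls of radius $2^j$ contain $B(0,L)$. By independence and (4.5),

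$$\mathbb P(M_L)\geqslant\frac a2\sum_{2^j\geqslant2L}\big(q(2^j)-q(2^{j+1})\big)\geqslant\frac a2\,q(4L).$$

List $m\mathbb Z^d$ as $z_1,z_2,\dots$ in order of nondecreasing norm, so that $|z_i|\leqslant mi^{1/d}$. The trial observes these sites in order, until it sees colour $0$ or has made $I$ observations. It sees colour $0$ at most once, so its yield is at least $\sigma_I/(1+\sigma_I)$, where

$$\sigma_I=\sum_{i\leqslant I}\mathbb P(\xi_{z_1}=\dots=\xi_{z_i}=1).$$

Given the grains and labels, the $i$-th event has probability at least $2^{-i}$. On $M_{mi^{1/d}}$ it has probability $1/2$. Consequently

$$\sigma_\infty\geqslant1+\frac a8\sum_{i\geqslant2}q(4mi^{1/d})\geqslant1+\frac a8\,\Theta(8m).$$

If $\Theta(8m)>0$, a large $I$ gives a yield of at least $1/2+c\min\{1,\Theta(8m)\}$. If $\Theta(8m)=0$, assertion (i) is trivial. Both assertions now follow from Lemma 2. □

*Proof of Theorem 4.* We build long chains of parity relations that become undetectable when a single link is unobserved. Parities are a classical source of counterexamples for mixing sequences; see for instance [7].

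**First part: construction.** For $k\geqslant1$, choose integers $L_k$ and then $T_k$ such that

$$k/L_k\leqslant2^{-k}\chi(2k)/100,\qquad 1/T_k\leqslant2^{-k}\chi(2L_k)/100.$$

Independently for all $k\geqslant1$ and $u\in\mathbb Z$, put a *mark* $(k,u)$ with probability $1/(L_kT_k)$. We call $k$ its level and $u$ its position. The mark has

- *carriers* $u+2lk$ for $0\leqslant l\leqslant T_k$;
- *targets* $u+(2l+1)k$ for $1\leqslant l\leqslant T_k$;
- *span* $[u,u+(2T_k+1)k]$;
- *announcement zone* $]u-2L_k,u]$.

Each site $s$ stores independent uniform *pads* $\pi_{s,t}\in\mathbb Z/2\mathbb Z$ and $\omega_{s,t,k}\in\mathbb R/\mathbb Z$, for all $t>s$ and $k\geqslant1$. Each site $t$ also has *derived coordinates* $\xi_t$ and $(c_{t,k})_{k\geqslant1}$, defined as follows.

If $t$ is a target of some mark, select the one with the largest position, and then the smallest level. Let $\xi_t$ be the sum of $\pi_{s,t}$ over its carriers $s<t$. Otherwise let $\xi_t$ be an independent fair bit.

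If there is a mark of level $k$ in $[t+k,t+k+L_k[$, let $u$ be the first such position and put

$$c_{t,k}=\omega_{t-2k,t,k}+\omega_{t-k,t,k}+\frac1{1+u-t}.$$

Otherwise let $c_{t,k}$ be an independent uniform variable.

Finally, put $X_t=(\xi_t+U_t)/2$. Here $U_t\in[0,1]$ encodes $(c_{t,k})_k$ and the pads stored at $t$, indexed relative to $t$, through a fixed measure isomorphism. This is a Bernoulli sequence.

Fix $S\subset\mathbb Z$ and condition on the marks. Call a derived coordinate at a site of $S$ *visible* if it is defined from pads that are all stored in $S$. No pad enters two derived coordinates. Hence the other derived coordinates in $S$ are uniform, mutually independent, and independent of the pads stored in $S$. A visible coordinate involves at least three sites. So the $X_t$ are uniform and pairwise independent.

**Second part: mixing.** Let $I=[a,b]$; half-lines are treated in the same way. Let $S$ be the union of the three components $]-\infty,a-g]$, $I$ and $[b+g,\infty[$. Call a mark $(k,u)$ *dangerous* in either of these cases:

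- $2k\geqslant g$ and its span contains $a$ or $b+g$;
- its announcement zone contains $[a-g,a]$ or $[b,b+g]$.

The probability that a dangerous mark is present is at most

$$\sum_{2k\geqslant g}\frac{8k}{L_k}+\sum_{2L_k\geqslant g}\frac4{T_k}\leqslant\frac{\chi(g)}3.$$

Delete the dangerous marks before carrying out the construction. We claim that the three components then become independent. Let $t$ belong to a component $P$.

If $c_{t,k}$ announces a mark at $u$, then $[t-2k,u]$ lies in the announcement zone of that mark. So $u$ lies in $P$ or in the unobserved interval just to its right, and neither pad is stored in another component.

If $t$ is a target of a mark positioned in $P$, then the selected mark and all pads of $\xi_t$ lie in $P$. Suppose instead that the selected mark lies to the left of $P$. Its span contains the left endpoint of $P$, so $2k<g$. One of its carriers before $t$ then lies among the $g-1$ unobserved sites just to the left of $P$. Thus $\xi_t$ is not visible.

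The visible relations in $P$ therefore use only pads stored in $P$. They are determined by the marks in $P$ and in the unobserved interval to its right. These sets of marks are disjoint for different components, which proves the claim. The deletion changes the joint law and each of its two marginals by at most $\chi(g)/3$, so the required bound on $\beta$ follows.

**Third part: the trial.** Observe $-2k$, $-k$ and $0$. Almost surely, the value $c_{0,k}-\omega_{-2k,0,k}-\omega_{-k,0,k}$ tells whether there is a mark of level $k$ in $[k,k+L_k[$, and locates the first one. Such a mark exists with probability $\rho\in[1/(2T_k),1/T_k]$.

If it exists, move from left to right and observe all its carriers. Observe a target $t$ exactly when the sum $\hat\xi_t$ of $\pi_{s,t}$ over the preceding carriers equals $1$. This trial is $k$-spaced, and $\mathbb ET\leqslant3+(2T_k+1)\rho\leqslant6$.

Condition on the marks. The three initial sites and the carriers contribute zero in mean to $\sum_{l\leqslant T}(\xi_{s_l}-1/2)$. At a target, $\xi_t$ and $\hat\xi_t$ are either equal or independent, and the mean contribution is $1/4$ or $0$ accordingly. They are equal unless $t$ is a target of another mark. Given the mark found, this exception has probability at most $\sum_k1/L_k\leqslant1/2$.

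The total mean is therefore at least $\rho T_k/8\geqslant1/16$. The yield is at least $1/2+1/96$, and Lemma 2 applies. □

*Proof of Theorem 5.* (i) Put $p_j=\mathbb P(R>2^j)$ and

$$\theta_i=\sum_{j\geqslant i}2^{3jd/2}p_j\log(e/p_j),$$

where terms with $p_j=0$ vanish. The terms with $p_j\leqslant2^{-2jd}$ are summable. For the others $\log(e/p_j)\leqslant C(j+1)$, so the moment assumption gives $\theta_i\to0$.

Run the first $n$ steps of the design as an exploration. At step $t$, read the unread sites of $B(s_t,0),B(s_t,1),\dots$ until the coding radius $R_{s_t}$ at $s_t$ is reached. Let $\mathcal R$ be the set read, and let $\mathcal R_M$ consist of its first $M$ sites. Every site of $\mathcal R_M$ lies in a ball $B(s_t,R_{s_t})$ whose centre is in $\mathcal R_M$. Hence

$$|\mathcal R_M|\leqslant C2^{id}n+C\sum_{j\geqslant i}2^{jd}\,\#\{k\in\mathcal R_M:R_k>2^j\}.$$

Lemma 3 gives $\mathbb E|\mathcal R_M|\leqslant C2^{id}n+C\theta_i\mathbb E|\mathcal R_M|$. Fix $i$ with $C\theta_i\leqslant1/2$ and let $M\to\infty$. We obtain $\mathbb E|\mathcal R|\leqslant An$, where $A$ depends only on $d$ and the law of $R$.

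Now let $m\geqslant3$ and choose $i$ with $2^i\leqslant m/3<2^{i+1}$. Call a step with $g_t\geqslant m$ *clean* if no site of $B(s_t,2^i)$ was read earlier. At a clean step, given everything read so far, the law of $X_{s_t}$ dominates the measure $\mathbb P(X_0\in\cdot\,,R\leqslant2^i)$. It is therefore within $p_i$ of $\mu$.

If a step with $g_t\geqslant m$ is not clean, there is $l<t$ with $R_{s_l}\geqslant2m/3$ and $s_t\in B(s_l,2R_{s_l})$. Sites with gap at least $m$ are at mutual distance at least $m$. So such a ball contains at most $C(R_{s_l}/m)^d$ of them. By convexity of total variation and Lemma 3,

$$\Delta_n(m)\leqslant np_i+Cm^{-d}\sum_{j\geqslant i}2^{jd}\,\mathbb E\,\#\{k\in\mathcal R:R_k>2^j\}\leqslant C(1+A)\,n\,m^{-d}\theta_i.$$

Lemma 1 gives the coupling. Consistency follows as in the proof of Theorem 2.

(ii) Give every site an independent fair colour $\xi_s$. For each large $m$, put an independent copy of the stacks of Lemma 4 on each coset of $m\mathbb Z^d$, with all distances multiplied by $m$. Write $V=2^m$ and $L=r_V$.

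Independently, make each site *active* at level $m$ with probability $L^{-d}$. A site $s$ that is active and deep at level $m$ is *open*. It then carries a *message* listing the colours $\xi_{s+mz}$ for $0<|z|\leqslant L$.

The record of all stacks and messages at $s$ has an atomless law and is independent of $\xi_s$. Encode it as a uniform variable $U_s$ through a measure isomorphism, and put $X_s=(\xi_s+U_s)/2$.

To compute the level-$m$ part of $X_0$, test $t$-deepness for increasing $t\in\mathcal T$, but only if $0$ is active, and stop at the first failure. The radius used is $R^{(m)}=mr_t$, where $t$ is the last scale tested, and $R^{(m)}=0$ if $0$ is inactive. If all tests succeed, this radius covers the message. By (3.3), scale $t$ is tested with probability at most $48m^3L^{-d}/t$.

Let $d\leqslant a<3d/2$. The definition of $r_t$ gives $r_t^a/t\leqslant CL^a/V$ for $t\leqslant V$. Using (3.2), we get

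$$\mathbb E(R^{(m)})^a\leqslant Cm^{a+4}L^{a-d}/V\leqslant Cm^C\,2^{-m(3-2a/d)}.$$

This is summable in $m$. So $R=\sup_mR^{(m)}$ is a coding radius, and $\mathbb ER^a<\infty$ for all $0<a<3d/2$.

The trial has two phases. It first follows the level-$m$ walk from $0$ for $2V$ steps, observing each site at its first visit. If it has met an open site, it takes the first one and observes every new site to which the message assigns colour $1$. All its sites are distinct points of $m\mathbb Z^d$, so it is $m$-spaced.

Since $L^d\geqslant V^2$, Lemma 4 shows that an open site is met with probability at least
$$\tfrac12\big(1-(1-L^{-d})^{V/2}\big)\geqslant VL^{-d}/8.$$
Its message lists at least $L^d$ new sites. The colours are independent of the walk and of openness. So the second phase makes at least $V/16$ observations in mean, all of colour $1$. The first phase makes at most $3V$ observations, and in mean half of them have colour $1$. The yield is thus at least $1/2+1/98$ for all large $m$, and Lemma 2 applies. □

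## 5. Appendix

*Proof of Proposition 1.* We use a standard Poisson coupling; see [3]. Let $\Pi$ be a Poisson process on $\mathbb R^N\times\mathbb R_+^2$ with Lebesgue intensity. Among its points $(y,a,t)$ with $a<\varphi(y-z)$, take the one with the smallest $t$, and denote its first coordinate by $F(z,\Pi)$.

This variable has density $\varphi(\cdot-z)$. The same point is selected for $z$ and $z'$ unless the first point under either graph lies under only one of them. Hence

$$\mathbb P\big(F(z,\Pi)\neq F(z',\Pi)\big)\leqslant\|\varphi(\cdot-z)-\varphi(\cdot-z')\|_1\leqslant A\|z-z'\|.$$

Add an independent copy $\Pi_k$ of $\Pi$ to the innovation at $k$. Then $(F(Z_k,\Pi_k))_k$ is a Bernoulli field with the law of $X$. For $k\in B(0,L)$, the process $\Pi_k$ is not resampled in the definition of $\kappa(L)$. The Efron–Stein inequality, applied conditionally on the innovations in $B(0,2L)$, gives
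$$\mathbb E\|Z_k-Z_k^{*L}\|^2\leqslant\sum_{|u|>L}\delta_{u,2}^2.$$
A union bound over $k\in B(0,L)$ gives the result. □

*Proof of Lemma 4.* Let $S$ and $S'$ be independent random walks from $0$ with the given jump law. We first check that

$$\eta:=\sum_{\substack{0\leqslant i,j\leqslant2V\\(i,j)\neq(0,0)}}\big(\mathbb P(S_i=S_j')+\mathbb P(S_i=-S_j')\big)\leqslant Cm^{-3}. \tag{5.1}$$

For $d\geqslant2$, use symmetry and the classical local bound $\mathbb P(S_l=0)\leqslant C(D\sqrt l)^{-d}$. They give $\eta\leqslant CD^{-d}V^{2-d/2}m\leqslant Cm^{-3}$.

For $d=1$, the second probability in (5.1) is zero. A walk visits at most one of the $D$ sites from which it can jump to a given point $x$. Hence $\sum_{j\geqslant1}\mathbb P(S'_j=x)\leqslant1/D$, and $\eta\leqslant(2V+1)/D$.

We also have

$$\mathbb P\Big(\max_{j\leqslant t}|S_j|>r_t/2\Big)\leqslant2d\,e^{-m^2/8}. \tag{5.2}$$

For $d\geqslant2$ this is Hoeffding's maximal inequality. For $d=1$ the event is empty.

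Write $\gamma=\gamma^0$. Fix $n\in\,]V,2V]$ and $t\in\mathcal T$, and put $t'=\lfloor t/m^3\rfloor\geqslant t/(2m^3)$. Let $\Gamma=\{\gamma_0,\dots,\gamma_n\}$ and $\mathcal G=\sigma(\gamma_0,\dots,\gamma_n)$. Given $\mathcal G$, the stacks outside $\Gamma$ are i.i.d.

Call $i\leqslant n$ a *cut time* if $\gamma_j\neq\gamma_{j'}$ whenever $j<i\leqslant j'\leqslant n$. A given $i$ fails to be a cut time with probability at most $\eta$. Different cut times correspond to different sites. If a walk first enters $\Gamma$ at $\gamma_i$, with $i$ a cut time, it then uses the same stack entries as $\gamma$ and follows $\gamma_i,\dots,\gamma_n$.

Let $A_z$ be the event that $\gamma^z$ first enters $\Gamma$ at a time in $[1,t']$, that it does so at $\gamma_i$ for a cut time $i\in\,]n-t,n]$, and that it stays in $B(\gamma_i,r_t/2)$ until then. Put $Z=\sum_z\mathbb 1_{A_z}$. By (5.2), the sites $\gamma_{n-t},\dots,\gamma_n$ all lie in $B(\gamma_n,r_t/2)$ with probability $1-O(m^{-3})$. On that event,

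$$\Psi_t(\gamma_n)\geqslant Z. \tag{5.3}$$

Reversing the paths of the walks $\gamma^z$ gives

$$\bar Z:=\mathbb E[Z|\mathcal G]=\sum_{\substack{n-t<i\leqslant n\\ i\text{ cut time}}}\ \sum_{l=1}^{t'}\mathbb P\big(\gamma_i-S_j'\notin\Gamma\text{ and }|S_j'|\leqslant r_t/2\text{ for }1\leqslant j\leqslant l\ \big|\ \mathcal G\big),$$

where $S'$ is independent of $\gamma$. Thus $\bar Z\leqslant tt'$, while (5.1) and (5.2) give $\mathbb E[tt'-\bar Z]\leqslant Cm^{-3}tt'$. By Markov's inequality,

$$\mathbb P(\bar Z<tt'/2)\leqslant Cm^{-3}. \tag{5.4}$$

Next we bound the conditional variance of $Z$. Given $\mathcal G$, the event $A_z$ is decided by reading the stacks at a set $F$ of at most $t'$ sites outside $\Gamma$. Condition on these stacks too, and resample them as in the proof of Lemma 3. For every $z'$, the conditional probability of $A_{z'}$ is then at most

$$\mathbb P(A_{z'}|\mathcal G)+\sum_{u\in F}\ \sum_{0\leqslant j<t'}\mathbb P(z'+S_j=u).$$

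The sum over $z'$ is at most $\bar Z+t'^2$. Hence $\operatorname{Var}(Z|\mathcal G)\leqslant t'^2\bar Z$. On the event $\{\bar Z\geqslant tt'/2\}$, Chebyshev's inequality gives

$$\mathbb P(Z<\bar Z/2\mid\mathcal G)\leqslant8t'/t\leqslant8m^{-3}.$$

Since $tt'/4\geqslant t^2/(8m^3)$, this bound together with (5.3) and (5.4) shows that $\gamma_n$ is $t$-deep with probability $1-O(m^{-3})$.

The set $\mathcal T$ has at most $m$ elements, and $\gamma_n$ repeats an earlier site with probability at most $\eta$. So $\gamma_n$ is a new deep site with probability $1-O(m^{-2})$, uniformly in $n\in\,]V,2V]$. Markov's inequality for the number of exceptional $n$ proves the lemma. □
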